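\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newenvironment{proof}{\par\emph{Proof.}}{\hfill$\square$\par}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\Se}{\mathcal S_\varepsilon}
\newcommand{\Sa}{\bar{\mathcal S}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\step}[1]{\par\emph{\textbf{Step #1:}}}

\begin{document}

\title{Sharp Averaging in Geometrically Periodic Systems with Set-Valued Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
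This paper studies averaging, over times of order $1/\eps$, for differential inclusions with fast phases whose frequencies are set-valued. The right-hand sides are compact, convex-valued, upper semicontinuous, and Lipschitz in the slow state.
First, we show that the $O(\eps)$ estimate of Qian and Fang fails for their uniform phase average, and we pass to an average weighted by dwell time.
For any number of phases, and with no condition on resonances, the original and the averaged system each reproduce the slow trajectories of the other within $O(\eps^{1/3})$, once the frequency set of the reproducing system is enlarged by a constant times $\eps^{1/3}$. The exponent becomes $1/2$ when the frequency sets span all directions. Both exponents are optimal: a smaller enlargement can leave an error of order one.
Next, we give estimates without enlargement. For one phase, the error is $O(\eps)$ if the phase cannot stop, and $O(\sqrt\eps)$, under further regularity, if it may stop or reverse but can always advance.
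Finally, for fields Lipschitz in the phase, we find the exact worst-case order for every nonzero constant frequency set that contains the origin or spans all directions.
\end{abstract}

\section{Introduction}

Rhythmic motion is seldom governed by an exact clock. The stroke of a wing or the stride of a walking robot is better described by a phase whose speed depends on the state and is known only within bounds. When the state evolves slowly, averaging removes the phase and leaves a smaller autonomous model \cite{Sanders}.

For inclusions periodic in time, Plotnikov showed that the Aumann mean gives an error $O(\eps)$; see \cite{Klymchuk}. Bright \cite{Bright} extended this to sums of periodic terms, and Bombrun and Pomet \cite{Bombrun} treated control systems with one fast angle. For differential equations with several state-dependent frequencies, resonances intervene, and the classical estimates generally exclude some initial data \cite{Lochak}.

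When the fast variable obeys an inclusion of its own, one averages by taking the limit set of long-time means. This construction goes back to Gaitsgory \cite{Gaitsgory} and to Filatov and Khapaev \cite{FK}; see also \cite{Grammel97,Artstein}, and \cite{Filatov} for maximal means along inclusions with a constant velocity set. Two-sided approximation in this theory usually rests on controllability or stability of the fast motion and on regularity of the averaged map. The closest quantitative result known to us is due to Grammel \cite{Grammel03}, who obtained an error $O(\eps^{1/3})$ for transitive fast inclusions that do not depend on the slow state. For the related value functions of convex coercive Hamilton--Jacobi equations, Han and Jang \cite{HanJang} obtained $O(\sqrt\eps)$.

Qian and Fang \cite{QF} consider one phase with a state-dependent frequency interval bounded away from zero. Their Theorem~1 asserts that the Aumann mean over the phase approximates the reachable sets within $O(\eps)$, and they propose several phases as a further problem. Two difficulties arise. The assertion is false as stated, because a phase with uncertain speed can linger on a favorable arc. Moreover, once stops or resonances are allowed, the correct averaged map need not be Lipschitz, and it can have solutions that no solution of the original system approaches. We measure this defect by a \emph{frequency tolerance}, the amount by which the frequency set must be enlarged to recover those solutions.

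The contributions are the following.
\begin{enumerate}
\item For any number of phases and any Lipschitz frequency map with compact convex values, a tolerance of order $\eps^{1/3}$ gives approximation of the same order in both directions. For spanning frequency sets the order is $\sqrt\eps$ (Theorem~\ref{th:main}). Neither tolerance can be reduced beyond a constant factor (Theorem~\ref{th:threshold}).
\item For one phase, we prove the corrected $O(\eps)$ estimate without tolerance. Under additional regularity we extend it, with error $O(\sqrt\eps)$, to a phase that may stop or reverse but can always advance (Theorem~\ref{th:one}).
\item For a nonzero constant frequency set and fields Lipschitz in the phase, we bound the error by an explicit function of the span of that set (Theorem~\ref{th:const}). Together with Theorems~\ref{th:one} and \ref{th:lower}, this gives the exact worst-case order whenever the set contains the origin or is spanning. In the spanning case it improves the exponent $1/3$ of \cite{Grammel03} to $1/2$.
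\end{enumerate}

Two ideas in the proofs are borrowed. Cutting a path into boundedly many pieces and reassembling them is due to Burago \cite{Burago}, and was used for homogenization rates by Tran and Yu \cite{TranYu}. Comparing nested control ranges and discarding exceptional radii is familiar from the theory of control sets \cite{CK}.

Section II constructs the average and proves the main estimate. Section III derives convergence results, and Section IV proves the lower bounds. Section V gives an illustration, and Section VI concludes.

\section{Dwell-Time Averaging Approximation}

Let $\T^d=\R^d/2\pi\mathbb Z^d$ carry the flat metric, let $\B$ be the closed Euclidean unit ball, and let $\conv(\R^n)$ be the family of nonempty compact convex subsets of $\R^n$. For $0<\eps\le1$, consider
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&\in\eps X(\phi,x), & x(0)&=x_0\in\R^n,\\
\dot\phi&\in\Omega(x), & \phi(0)&=\phi_0\in\T^d.
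\end{aligned}
\end{equation}
Solutions are absolutely continuous. A prime denotes differentiation in the slow time $s=\eps t\in[0,L]$.

\begin{Assumption}\label{as:1}
The map $X:\T^d\times\R^n\to\conv(\R^n)$ is upper semicontinuous, bounded by $M$, and $\lambda$-Lipschitz in $x$ for the Hausdorff distance $d_H$. The map $\Omega:\R^n\to\conv(\R^d)$ is $\lambda_\omega$-Lipschitz.
\end{Assumption}

\begin{Assumption}\label{as:2}
The map $X$ is also $\lambda$-Lipschitz in $\phi$.
\end{Assumption}

Assumption~\ref{as:1} holds throughout, while Assumption~\ref{as:2} is used only where stated. Data given on a compact convex invariant domain, as in \cite{QF}, are extended by projecting onto that domain. All slow trajectories stay in $D=x_0+ML\B$.

Let $\Se(\Omega)\subset C([0,L];\R^n)$ be the set of $x$-components of solutions of \eqref{eq:sys}, in slow time. Write $\Omega^\sigma(x)=\Omega(x)+\sigma\B$ and $e(P,Q)=\sup_{u\in P}\dist(u,Q)$, so that $d_H$ is the larger of $e(P,Q)$ and $e(Q,P)$. Curves are compared in the supremum norm. A bound for trajectory sets therefore implies the same bound for the reachable sets at every time.

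\begin{Example}\label{ex:false}
Take $n=d=1$, $\Omega=[1,2]$, $x_0=0$, and $X=\{(1-x^2)\cos\phi\}$ on the invariant interval $[-1,1]$. The hypotheses of \cite[Theorem~1]{QF} hold, and the Aumann mean $\frac1{2\pi}\int_0^{2\pi}X\,d\phi$ is $\{0\}$. Choose $\dot\phi=1$ where $\cos\phi>0$ and $\dot\phi=2$ elsewhere. Each turn lasts $3\pi/2$ and increases $\operatorname{artanh}x$ by $2\eps-\eps$. Hence the state at $t=L/\eps$ tends to $\tanh(2L/(3\pi))>0$, and the error does not tend to zero.
\end{Example}

\begin{Definition}[Dwell-time average]
Let $K\in\conv(\R^d)$ and $z\in\R^n$. A \emph{$K$-process at $z$} of duration $T$ is a pair $(\phi,v)$ on $[0,T]$, with $\phi$ absolutely continuous and $v$ measurable, such that $\dot\phi\in K$ and $v\in X(\phi,z)$ a.e. Its initial phase is arbitrary. Its \emph{displacement} is $\int_0^Tv\,dt$, and its \emph{mean} is the displacement divided by $T$. Let $A_T(K,z)$ be the set of these means, and put
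\[
A(K,z)=\bigcap_{T>0}\co A_T(K,z).
\]
We denote by $\Sa(\Omega)$ the solution set on $[0,L]$ of
\begin{equation}\label{eq:av}
y'\in A(\Omega(y),y),\qquad y(0)=x_0.
\end{equation}
\end{Definition}

\begin{Theorem}[Averaging with a frequency tolerance]\label{th:main}
There is a constant $C_*$, depending only on $n,d,M,\lambda,\lambda_\omega,L$, such that
\begin{align}
e\big(\Se(\Omega),\Sa(\Omega^\sigma)\big)&\le\sigma,\label{eq:outer}\\
e\big(\Sa(\Omega),\Se(\Omega^\sigma)\big)&\le\sigma\label{eq:inner}
\end{align}
hold in each of the following cases:

i) $\sigma\ge C_*\eps^{1/3}$;

ii) $\sigma\ge C_*\sqrt{\eps/\rho}$, and $\co(\{0\}\cup\Omega(x))$ contains a ball of radius $\rho>0$ for every $x\in D$.
\end{Theorem}

By continuity and compactness, a radius as in ii) exists whenever $\Omega(x)$ spans $\R^d$ for every $x\in D$. The proof uses four lemmas and three known results.

\emph{Compactness theorem} \cite{AC}. Consider an inclusion whose right-hand side is locally bounded, has nonempty convex values, and has a closed graph in the state and a parameter. It has local solutions. If the parameters converge, a bounded, uniformly Lipschitz sequence of solutions has a subsequence converging uniformly to a solution for the limit parameter.

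\emph{Filippov's theorem} \cite{AC}. Let $F(s,x)\in\conv(\R^n)$ be bounded, measurable in $s$ and $\Lambda$-Lipschitz in $x$. For every absolutely continuous $u$ there is a solution of $x'\in F(s,x)$, $x(0)=u(0)$, with
\[
\|x-u\|_\infty\le \exp(\Lambda L)\int_0^L\dist(u',F(s,u))\,ds.
\]

\emph{Stromquist--Woodall theorem} \cite{SW}. Given $k$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $k$ subintervals has measure $\alpha$ for all of them.

\begin{Lemma}[Basic properties]\label{le:basic}
The set $A(K,z)\subset M\B$ is nonempty, compact and convex. Its support function is $h=\lim_{T\to\infty}h_T$, where $h_T$ is that of $A_T(K,z)$. The map $A$ has a closed graph, is increasing in $K$, is $\lambda$-Lipschitz in $z$, and satisfies $A(cK,z)=A(K,z)$ for $c>0$. If $0\in K$, then $A(K,z)=\co X(\T^d,z)$.
\end{Lemma}

\begin{proof}
Apply the compactness theorem to $(\phi,\int v)$ with parameter $(K,z)$. It shows that $A_T$ has a closed graph, and hence so do $\co A_T$ and $A$. The function $T\mapsto Th_T(p)$ is subadditive and bounded in modulus by $MT|p|$. Thus $h_T(p)$ converges to $h(p)=\inf_Th_T(p)$. The limit $h$ is sublinear, so it is the support function of the nonempty set $\{v:p\cdot v\le h(p)\ \forall p\}=A(K,z)$.

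Monotonicity is clear. Projecting $v(t)$ onto $X(\phi(t),\tilde z)$ gives the Lipschitz bound, and rescaling time gives $A_T(cK,z)=A_{cT}(K,z)$. If $0\in K$, all constant processes are admissible, which gives the last claim.
\end{proof}

For $d=1$ and $K=[a,b]$ with $a>0$, let $\Gamma(K,z)$ be the set of pairs
\[
(q,\tau)=\int_0^{2\pi}\big(w(\phi)v(\phi),\,w(\phi)\big)\,d\phi
\]
with measurable $w(\phi)\in[1/b,1/a]$ and $v(\phi)\in X(\phi,z)$. Taking $w=1/\dot\phi$ shows that these are exactly the displacements and durations of the processes that make one turn from any prescribed phase. As an Aumann integral of bounded compact convex sets, $\Gamma(K,z)$ is compact and convex.

\begin{Lemma}[One phase]\label{le:one}
Let $d=1$, and write $r_+=\max\{r,0\}$.

i) If $K=[a,b]$ and $a>0$, then
\[
A(K,z)=\{q/\tau:(q,\tau)\in\Gamma(K,z)\}.
\]

ii) The map $r\mapsto A([r,1],z)$ is $2M/r_0$-Lipschitz on $[r_0,1]$ for each $r_0>0$.

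iii) Under Assumption~\ref{as:2}, for all $r,\tilde r\le1$,
\[
d_H\big(A([r,1],z),A([\tilde r,1],z)\big)\le2\sqrt{\pi\lambda M}\,\big|\sqrt{r_+}-\sqrt{\tilde r_+}\big|.
\]
\end{Lemma}

\begin{proof}
The set of ratios in i) is compact and convex. Every process splits into full turns and a remainder of duration at most $2\pi/a$, and every single turn can be repeated. So $h_T$ differs from the support function of the set of ratios by $O(1/T)$. This proves i).

Fix $|p|=1$ and let $H(\phi)=\max_{v\in X(\phi,z)}p\cdot v$. For $0<r\le1$, the support value of $A([r,1],z)$ is
\begin{equation}\label{eq:mu}
\mu(r)=\max_{r\le w\le1}\frac{\int wH\,d\phi}{\int w\,d\phi}.
\end{equation}
Equivalently, $\max_w\int w(H-\mu(r))=0$, that is,
\begin{equation}\label{eq:balance}
\int(H-\mu(r))_+=rQ,\quad Q:=\int(\mu(r)-H)_+\le4\pi M.
\end{equation}
If $Q=0$, then $H$ is a.e.\ constant and there is nothing to prove. Otherwise, for $\tilde r>r$, use the weight equal to $1$ on $U=\{H>\mu(r)\}$ and to $\tilde r$ elsewhere. It gives
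\[
0\le\mu(r)-\mu(\tilde r)\le\frac{(\tilde r-r)Q}{\max\{|U|,2\pi\tilde r\}},
\]
which proves ii).

Under Assumption~\ref{as:2}, $H$ is $\lambda$-Lipschitz and $U$ is a proper open subset of the circle. A component of length $l$ contributes at most $\lambda l^2/4$ to the first integral in \eqref{eq:balance}, so $rQ\le\lambda|U|^2/4$. Hence $|d\mu/dr|\le\sqrt{\pi\lambda M/r}$ a.e., and integration gives iii) for positive arguments. Finally, \eqref{eq:balance} shows that $\mu(r)\to\max H$ as $r\downarrow0$. By Lemma~\ref{le:basic}, $\max H$ is the support value for every $r\le0$.
\end{proof}

\begin{Definition}[Steering]
Let $T_0>0$ and $\eta\ge0$. A set $K$ is \emph{$(T_0,\eta)$-steering} if every point of $\T^d$ lies within $\eta$ of some $t\omega$ with $t\in[0,T_0]$ and $\omega\in K$.
\end{Definition}

\begin{Lemma}[Frozen state]\label{le:frozen}
Let $K$ be $(T_0,\eta)$-steering, with Assumption~\ref{as:2} in force if $\eta>0$. Put
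\[
\gamma(T)=2M(n+1)^2T_0/T+\lambda\eta.
\]
Then $A_T(K,z)\subset A(K,z)+\gamma(T)\B$. Moreover, every $\bar v\in A(K,z)$ is within $\gamma(T)$ of the mean of a process of duration $T$ that starts at any prescribed phase.
\end{Lemma}

\begin{proof}
Suppose that $N$ processes have total duration $S$ and total displacement $q$. We glue them, starting from the prescribed phase. Before each one, steer for a time at most $T_0$ to within $\eta$ of its initial phase. Then follow its translated phase path, projecting $v$ onto the new values of $X$. This changes $v$ by at most $\lambda\eta$. Truncate the result at time $S$. Steering and truncation each change the displacement by at most $MNT_0$, so the new displacement is within $2MNT_0+\lambda\eta S$ of $q$.

Gluing $k$ copies of a process with mean $\bar v\in A_T(K,z)$ gives $h_{kT}(p)\ge p\cdot\bar v-\gamma(T)$ for $|p|=1$. Letting $k\to\infty$ proves the first claim.

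For the second, Carath\'eodory's theorem gives a convex combination $\bar v=\sum_{i=0}^n\alpha_i\bar v_i$, where $\bar v_i$ is the mean of a process $(\phi_i,v_i)$ of duration $T$. Apply the Stromquist--Woodall theorem to the normalizations of $dt$ and $(v_i^j+M+1)\,dt$, $j=1,\dots,n$. It yields a union $U_i$ of at most $n+1$ intervals with
\[
|U_i|=\alpha_iT,\qquad\int_{U_i}v_i\,dt=\alpha_iT\bar v_i.
\]
These intervals define at most $(n+1)^2$ processes of total duration $T$ and total displacement $T\bar v$. Gluing them finishes the proof.
\end{proof}

The next lemma avoids any regularity of $A$ in its first argument. We freeze the frequency sets along the given trajectory, solve the resulting Lipschitz problem, and check admissibility afterwards.

\begin{Lemma}[Comparison]\label{le:comp}
Let $\Omega_1,\Omega_2:D\to\conv(\R^d)$ be bounded maps, not necessarily continuous. Suppose that one of the following holds.

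(S) Every $\Omega_1(x)$ is $(T_0,\eta)$-steering, Assumption~\ref{as:2} holds if $\eta>0$, and $\delta=\sqrt{\eps T_0}+\eta$.

(R) We have $d=1$, every $\Omega_1(x)$ lies in $[m,\infty)$ with $m>0$, and $\delta=2\pi\eps/m$.

There is $C_0=C_0(n,M,\lambda,L)$ such that, if
\begin{equation}\label{eq:nest}
\Omega_1(z)\subset\Omega_2(x)\quad\text{whenever }|x-z|\le C_0\delta,
\end{equation}
then $e(\Se(\Omega_1),\Sa(\Omega_2))$ and $e(\Sa(\Omega_1),\Se(\Omega_2))$ are at most $C_0\delta$.
\end{Lemma}

\begin{proof}
The proof has four steps. The first sets up a partition, the next two construct the approximating curves, and the last checks their frequencies.

\step{1}
In case (S), put $\ell=\sqrt{\eps T_0}$ and $\gamma=\gamma(\ell/\eps)$. In case (R), put $\ell=\delta$ and $\gamma=0$. In both cases $\ell\le\delta$ and $\gamma\le(2M(n+1)^2+\lambda)\delta$.

Let $u$ be the trajectory to be approximated. We will choose points $0=s_0<\dots<s_N\le L$ with steps $\Delta_k=s_{k+1}-s_k\le\ell$, stopping as soon as $L-s_N<\ell$. Put $u_k=u(s_k)$ and
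\[
K_k=\overline{\co}\bigcup\big\{\Omega_1(u(s)):s_k\le s\le\min(s_k+\ell,L)\big\}.
\]
Let $K(s)=K_k$ on the $k$th block, the last block being $[s_N,L]$. In case (S), take $\Delta_k=\ell$. In case (R), each step will be one turn. The steps are then bounded below because $\Omega_1$ is bounded, so the construction terminates.

\step{2}
Let $u\in\Se(\Omega_1)$, with phase $\phi$. In case (R), let $s_{k+1}$ be the time at which $\phi$ completes its next turn. On each block with $k<N$, project $u'$ onto $X(\phi,u_k)$. This changes $u'$ by at most $\lambda M\ell$ and gives, in fast time, a $K_k$-process at $u_k$. By Lemma~\ref{le:frozen} or Lemma~\ref{le:one} i),
\[
\dist\big((u_{k+1}-u_k)/\Delta_k,\,A(K_k,u_k)\big)\le\lambda M\ell+\gamma.
\]
Let $\tilde u$ interpolate the $u_k$ linearly and stay constant after $s_N$. Then $\|\tilde u-u\|_\infty\le2M\ell$ and
\[
\int_0^L\dist\big(\tilde u',A(K(s),\tilde u)\big)ds\le L(2\lambda M\ell+\gamma)+M\ell.
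\]
The map $A(K(s),\cdot)$ is $\lambda$-Lipschitz. Filippov's theorem gives a curve $\hat u$ from $x_0$ with
\begin{equation}\label{eq:hat1}
\hat u'\in A(K(s),\hat u),\qquad\|\hat u-u\|_\infty\le C_1\delta,
\end{equation}
where $C_1=C_1(n,M,\lambda,L)$.

\step{3}
Let $u\in\Sa(\Omega_1)$. On $[s_k,s_k+\ell]$, let $g_k$ be the projection of $u'$ onto $A(K_k,u_k)$. Then $|g_k-u'|\le\lambda M\ell$, and for $0\le\Delta\le\ell$,
\[
q_k(\Delta):=\int_{s_k}^{s_k+\Delta}g_k\,ds\in\Delta\,A(K_k,u_k).
\]
We need a $K_k$-process at $u_k$ of duration $\Delta_k/\eps$, starting at a prescribed phase, whose mean is within $\gamma$ of $q_k(\Delta_k)/\Delta_k$. In case (S), Lemma~\ref{le:frozen} supplies it.

In case (R), write $\Gamma=\Gamma(K_k,u_k)$. By Lemma~\ref{le:one} i), for each $\Delta\in[0,\ell]$ there is $c\ge0$ with $(q_k(\Delta),\Delta)\in c\Gamma$. Consider the set of $\Delta$ for which one can take $c\le\eps$, and the set for which one can take $c\ge\eps$. Both are closed, since $\Gamma$ is compact and its durations are positive. The first contains $0$. The second contains $\ell$, since the durations are at most $2\pi/m=\ell/\eps$. They cover $[0,\ell]$, so they share a point $\Delta_k$, which is positive because it lies in the second set. Convexity of $\Gamma$ gives $(q_k(\Delta_k),\Delta_k)\in\eps\Gamma$, and this is the required turn.

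Concatenate these processes from $\phi_0$, using any $K_N$-process at $u_N$ on the last block. In slow time we obtain $\eps\phi'\in K(s)$, and $v\in X(\phi,u_k)$ on the $k$th block. On that block, $\tilde u(s)=x_0+\int_0^sv$ satisfies
\[
|\tilde u(s)-u_k|\le L(\gamma+\lambda M\ell)+M\ell.
\]
Thus $\dist(\tilde u',X(\phi,\tilde u))$ is at most $\lambda$ times this bound. After increasing $C_1$, Filippov's theorem gives a curve $\hat u$ from $x_0$ with
\begin{equation}\label{eq:hat2}
\hat u'\in X(\phi(s),\hat u),\qquad\|\hat u-u\|_\infty\le C_1\delta.
\end{equation}

\step{4}
Set $C_0=C_1+M$. If $s$ lies in the $k$th block, every point of $u$ used in the definition of $K_k$ is within $C_0\delta$ of $\hat u(s)$. By \eqref{eq:nest}, $K(s)\subset\Omega_2(\hat u(s))$. Therefore the curve in \eqref{eq:hat1} belongs to $\Sa(\Omega_2)$, and the curve in \eqref{eq:hat2} belongs to $\Se(\Omega_2)$.
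\end{proof}

\emph{Proof of Theorem~\ref{th:main}.}
A ball of radius $\pi\sqrt d$ covers $\T^d$. In case ii), every $\Omega(x)$ with $x\in D$ is therefore $(\pi\sqrt d/\rho,0)$-steering. Apply Lemma~\ref{le:comp} to $\Omega_1=\Omega$ and $\Omega_2=\Omega^\sigma$. Condition \eqref{eq:nest} and both estimates hold once $\sigma\ge\max\{1,\lambda_\omega\}C_0\delta$. This threshold has the form $C_2\sqrt{\eps/\rho}$.

For i), apply ii) to $\Omega^\rho$ with $\rho=\eps^{1/3}$. This map has the same Lipschitz constant as $\Omega$, and its threshold is $C_2\eps^{1/3}$. Both trajectory sets increase with the frequency map, so $C_*=C_2+1$ works.\hfill$\square$

\section{Convergence and Accuracy Analysis}

Theorem~\ref{th:main} compares two slightly different frequency maps. We now derive statements about a fixed averaged system. Let $\mathcal R^\eps_s(\Omega)$ and $\bar{\mathcal R}_s(\Omega)$ be the cross-sections of $\Se(\Omega)$ and $\Sa(\Omega)$ at time $s$.

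\begin{Corollary}\label{co:conv}
Fix $X,\Omega,x_0,L$, and let $\eps\to0$.

i) If $\sigma=\sigma(\eps)\to0$ satisfies either condition of Theorem~\ref{th:main}, then $d_H(\Se(\Omega^\sigma),\Sa(\Omega))\to0$.

ii) For each Lipschitz functional $\Phi$ on $C([0,L];\R^n)$ and almost every $\rho>0$,
\[
\inf_{\Se(\Omega^\rho)}\Phi=\inf_{\Sa(\Omega^\rho)}\Phi+O(\sqrt\eps).
\]

iii) For almost every $\rho>0$ and every $0<\beta<1/(2n+2)$,
\[
\sup_{0\le s\le L}d_H\big(\mathcal R^\eps_s(\Omega^\rho),\bar{\mathcal R}_s(\Omega^\rho)\big)=O(\eps^\beta).
\]
The constants in ii) and iii) depend on $\rho$, and on $\Phi$ or $\beta$.
\end{Corollary}

\begin{proof}
One half of i) is \eqref{eq:inner}. For the other, \eqref{eq:outer} applied to $\Omega^\sigma$ gives $e(\Se(\Omega^\sigma),\Sa(\Omega^{2\sigma}))\le\sigma$. Moreover, $e(\Sa(\Omega^{2\sigma}),\Sa(\Omega))\to0$ by the compactness theorem and the closed graph of $A$.

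If $C_*\sqrt{2\eps/\rho}\le\sigma\le\rho/2$, Theorem~\ref{th:main} ii) gives
\begin{equation}\label{eq:sandwich}
\begin{aligned}
e\big(\Se(\Omega^\rho),\Sa(\Omega^{\rho+\sigma})\big)&\le\sigma,\\
e\big(\Sa(\Omega^{\rho-\sigma}),\Se(\Omega^\rho)\big)&\le\sigma.
\end{aligned}
\end{equation}
The function $\rho\mapsto\inf_{\Sa(\Omega^\rho)}\Phi$ is monotone, so it has a finite derivative almost everywhere. At such a point, \eqref{eq:sandwich} gives ii).

For iii), let $G_\rho\subset[0,L]\times D$ be the union of the graphs of the curves in $\Sa(\Omega^\rho)$. These sets increase with $\rho$. For $\sigma=2^{-j}$, call an integer $i\ge0$ bad if $e(G_{(i+3)\sigma},G_{i\sigma})>\sigma^{2\beta}$. Bad indices in one residue class modulo $3$ provide points that are pairwise more than $\sigma^{2\beta}$ apart. Hence the intervals $[(i+1)\sigma,(i+2)\sigma]$ with $i$ bad have total length $O(\sigma^{1-2\beta(n+1)})$, which is summable in $j$.

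By the Borel--Cantelli lemma, for almost every $\rho$ and all large $j$ we have $e(G_{\rho+\sigma},G_{\rho-\sigma})\le\sigma^{2\beta}$. The curves are $M$-Lipschitz, so the corresponding cross-sections are within $(1+M)\sigma^{2\beta}$ of each other. Use \eqref{eq:sandwich} with dyadic $\sigma$ of order $\sqrt\eps$, and let $\beta$ run through the rationals.
\end{proof}

For one phase, the tolerance can be removed under explicit conditions. Backward rotation is covered by replacing $\phi$ with $-\phi$.

\begin{Theorem}[Single-phase accuracy]\label{th:one}
Let $d=1$ and $\Omega(x)=[a(x),b(x)]$, where $0<b_0\le b(x)\le b_1$. Put $m=\inf_xa(x)_+$.

i) If $m>0$, then $d_H(\Se(\Omega),\Sa(\Omega))\le C\eps$.

ii) If Assumption~\ref{as:2} holds and $\sqrt{a_+}$ is Lipschitz, then
\[
d_H\big(\Se(\Omega),\Sa(\Omega)\big)\le C\min\{\sqrt\eps,\eps/m\},
\]
where $\eps/0=\infty$.

The constant depends only on $n,M,\lambda,\lambda_\omega,L,b_0,b_1$, together with $m$ in i) and the Lipschitz constant of $\sqrt{a_+}$ in ii).
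\end{Theorem}

\begin{proof}
We first treat $b\equiv1$ and then change time.

\step{1}
Let $b\equiv1$. In either case, Lemma~\ref{le:one} shows that $x\mapsto A(\Omega(x),z)$ is Lipschitz with a constant $\kappa$ independent of $z$. Every interval containing $1$ is $(2\pi,0)$-steering. We may thus use Lemma~\ref{le:comp} with $\delta=\min\{\sqrt{2\pi\eps},2\pi\eps/m\}$. Put $\sigma=C_0\delta$ and
\[
\Omega_-(x)=\bigcap_{|\xi|\le\sigma}\Omega(x+\xi),\qquad
\Omega_+(x)=\bigcup_{|\xi|\le\sigma}\Omega(x+\xi).
\]
The intervals are nested, so each of these sets equals $\Omega(x+\xi)$ for some $|\xi|\le\sigma$. Hence $F_\pm(x)=A(\Omega_\pm(x),x)$ are within $\kappa\sigma$ of $F(x)=A(\Omega(x),x)$.

The map $F$ is $(\kappa+\lambda)$-Lipschitz. So is $F_-$: if $\Omega_-(x)=\Omega(x+\xi)$, then $\Omega_-(z)\subset\Omega(z+\xi)$, and therefore $F_-(z)\subset F_-(x)+(\kappa+\lambda)|x-z|\B$. By Filippov's theorem, $e(\Sa(\Omega_+),\Sa(\Omega))$ and $e(\Sa(\Omega),\Sa(\Omega_-))$ are at most $\kappa\sigma L\exp((\kappa+\lambda)L)$. By Lemma~\ref{le:comp}, $e(\Se(\Omega),\Sa(\Omega_+))$ and $e(\Sa(\Omega_-),\Se(\Omega))$ are at most $\sigma$. The triangle inequality gives both claims.

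\step{2}
For general $b$, use the time $d\hat s=b(x)\,ds$ and the state $(x,s)$. The new data are
\[
\hat X=b(x)^{-1}\big(X(\phi,x)\times\{1\}\big),\qquad\hat\Omega=[a(x)/b(x),1].
\]
They satisfy the hypotheses of Step 1, which we apply on $[0,b_1L]$. By Lemma~\ref{le:basic}, their averaged map is $b(x)^{-1}(A(\Omega(x),x)\times\{1\})$. So the averaged systems correspond under the same change of time.

Every solution on $[0,L]$ transforms and extends to one on $[0,b_1L]$. Conversely, the clock $s$ of every solution on $[0,b_1L]$ reaches $L$. If two transformed solutions are within $r$ of each other, so are their clocks. In the time $s$, their $x$-components are then within $(1+M)r$. This proves the theorem.
\end{proof}

\begin{Remark}
Part i) is the corrected form of \cite[Theorem~1]{QF}. It can also be derived from Plotnikov's theorem by taking $\phi$ as time. Its order is attained by $X=\{\cos\phi\}$, $\Omega=\{1\}$. For $a(x)>0$, the dwell-time average at $x$ equals the Aumann mean exactly when $a(x)=b(x)$ or $X(\cdot,x)$ is a.e.\ constant. Indeed, in any other case some $H$ in \eqref{eq:mu} is not a.e.\ constant, and giving the larger weight to its values above the mean raises the quotient strictly.
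\end{Remark}

For a subspace $V\subset\R^d$, with distances taken in $\T^d$, define
\begin{align*}
\eta_V(R)&=\max_{\theta\in\T^d}\dist(\theta,V\cap R\B),\\
E_V(\eps)&=\inf_{R\ge1}\big(\sqrt{\eps R}+\eta_V(R)\big).
\end{align*}

\begin{Theorem}[Constant frequency sets]\label{th:const}
Let Assumption~\ref{as:2} hold, let $\Omega\equiv K\ne\{0\}$, and let $V=\operatorname{span}K$. Then
\[
d_H\big(\Se(K),\Sa(K)\big)\le C\,E_V(\eps),
\]
where $C$ depends only on $n,M,\lambda,L,K$.
\end{Theorem}

\begin{proof}
The set $\co(\{0\}\cup K)$ contains a translate of $V\cap\rho\B$ for some $\rho>0$. So $K$ is $(R/\rho,\eta_V(R))$-steering for every $R\ge1$. Apply Lemma~\ref{le:comp} with $\Omega_1=\Omega_2=K$ and minimize over $R$.
\end{proof}

The bound tends to zero exactly when $V$ is dense in $\T^d$. It has order $\sqrt\eps$ if $V=\R^d$, and order $\eps^{\nu/(2\nu+1)}$ if $\eta_V(R)$ has order $R^{-\nu}$.

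\section{Optimal Orders and Tolerances}

The lower bounds share one mechanism. The averaged system can hold a coordinate at zero by mixing two phases. The original system must either let that coordinate drift or travel between the phases, and a second coordinate records the cost. In this section $n=2$, $x_0=0$, $L=1$, and $\phi_0$ is arbitrary.

\begin{Theorem}[Optimal orders]\label{th:lower}
Let $\Omega\equiv K\ne\{0\}$ and $V=\operatorname{span}K$. There is $c=c(K)>0$ with the following properties.

i) If $0\in K$, then for each $\eps$ there is a single-valued $X$, satisfying both assumptions with $M=3$ and $\lambda=13$, such that $d_H(\mathcal R_1^\eps(K),\bar{\mathcal R}_1(K))\ge cE_V(\eps)$.

ii) If $0\in K$ or $\dim V\ge2$, there is one $X$, satisfying both assumptions, for which this distance is at least $c\sqrt\eps$ for all $\eps$.
\end{Theorem}

\begin{proof}
We give a construction and then choose its parameters.

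\step{1}
Let $0\in K$. Suppose that $R\ge1$, $\theta\in\T^d$ and $0<\ell\le1$ satisfy
\begin{equation}\label{eq:param}
\ell^2\le\eps R,\quad\dist(\theta,V\cap R\B)\ge\ell,\quad\dist(\theta,0)\ge\tfrac12.
\end{equation}
Choose a $12$-Lipschitz function $f:\T^d\to[-1,1]$ equal to $1$ within distance $1/6$ of $0$ and to $-1$ within distance $1/6$ of $\theta$. Put $g(\phi)=\min\{1,\dist(\phi,\{0,\theta\})\}$ and consider
\[
x_1'=f(\phi),\qquad x_2'=g(\phi)+\min\{1,|x_1|\}.
\]
By Lemma~\ref{le:basic}, $y\equiv0$ solves the averaged system. Every original solution has $|x_1|\le1$ on $[0,1]$. We claim that $x_2$ increases by at least $c_1\ell^2$ on every interval $J$ of length $\ell$, where $c_1=c_1(K)>0$. Let $B_0$ and $B_\theta$ be the balls of radius $\ell/6$ about $0$ and $\theta$.

Suppose first that $\phi$ visits both balls during $J$. Lift $\phi$ to $\R^d$. The difference of its values at the two visits lies in $V$ and projects to within $\ell/3$ of $\theta$, so its norm exceeds $R$. The path therefore contains at least $R/2$ nonoverlapping arcs whose endpoints are at least $1$ apart. The closed balls of radius $1/6$ about the lifts of $0$ and $\theta$ are disjoint, so each arc contains a point where $g>1/6$. Near that point, $g\ge1/12$ along a length of at least $1/12$. With $W=\max_{\omega\in K}|\omega|$, this gives
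\[
\int_Jg\,ds\ge\frac\eps W\int_Jg\,|\phi'|\,ds\ge\frac{\eps R}{288W}\ge\frac{\ell^2}{288W}.
\]

Suppose next that $\phi$ misses one ball, say $B_\theta$. If it spends a time of at least $\ell/8$ outside $B_0$, then $\int_Jg\ge\ell^2/48$. Otherwise, $x_1(s+\ell/2)-x_1(s)\ge\ell/4$ for all $s$ in the first half of $J$, and so $\int_J|x_1|\ge\ell^2/8$. This proves the claim. Summing over disjoint intervals gives $x_2(1)\ge c_1\ell/2$.

\step{2}
The function $\eta_V$ is continuous and nonincreasing, and $\eta_V(2)\ge\pi-2>1$. Hence some $R\ge1$ satisfies $\eta_V(R+1)=\sqrt{\eps R}$. This value is at most $\pi\sqrt d$, and $E_V(\eps)\le3\sqrt{\eps R}$. Thus
\[
\ell:=\min\{1,\sqrt{\eps R}\}\ge E_V(\eps)/(3\pi\sqrt d).
\]
Let $\theta_0$ attain the maximum defining $\eta_V(R+1)$, and let $\xi\in V$ be a unit vector. Both $\theta_0$ and $\theta_0+\xi$ are at distance at least $\ell$ from $V\cap R\B$, and one of them is at distance at least $1/2$ from $0$. That point satisfies \eqref{eq:param}, which proves i).

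\step{3}
Under the hypothesis of ii), there is $k\in\mathbb Z^d$ such that the interval $k\cdot K$ contains $0$ and differs from $\{0\}$. This is clear if $0\in K$. Otherwise take independent $\omega_1,\omega_2\in K$ and an integer point of the nonempty open cone $\{k:k\cdot\omega_1<0<k\cdot\omega_2\}$.

Apply Step 1 to the single phase $k\cdot\phi$, with $R=1$, $\theta=\pi$ and $\ell=\sqrt\eps$. The resulting field does not depend on $\eps$. Since $K$-processes can keep $k\cdot\phi$ constant, $y\equiv0$ still solves \eqref{eq:av}. This proves ii).
\end{proof}

Thus the worst-case order is $E_V(\eps)$ whenever $0\in K\ne\{0\}$. For spanning $K$, it is $\eps$ if $d=1$ and $0\notin K$, and it is $\sqrt\eps$ in every other case.

When the frequencies depend on the state, the accumulated cost can also push the system out of resonance. The error is then of order one.

\begin{Theorem}[Optimal tolerances]\label{th:threshold}
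There are $c,\eps_0>0$ such that, in both cases below, $0\in\Sa(\Omega)$, while $x_2(1)\ge c$ for every $x\in\Se(\Omega^\sigma)$ and $\eps\le\eps_0$.

i) $d=2$, $0\le\sigma\le c\eps^{1/3}$, and
\[
X=\{(\cos\phi_1,\ \sin^2\phi_1+\sin^2\phi_2)\},\qquad\Omega(x)=\{x\}.
\]

ii) $d=1$, $0\le\sigma\le c\sqrt\eps$, and
\[
X=\{(\cos\phi_1,\ \sin^2\phi_1)\},\qquad\Omega(x)=[\min\{|x|,1\},2].
\]
\end{Theorem}

\begin{proof}
In both cases $0\in\Omega(0)$ and $(\pm1,0)$ are values of $X$, so $y\equiv0$ solves \eqref{eq:av}. We first show that $x_2$ exceeds $2\sigma$ by time $1/2$, and then that it grows to order one. We use that, for every interval $I$,
\begin{equation}\label{eq:sin}
\int_I\sin^2\psi\,d\psi\ge(|I|-1)/2.
\end{equation}

\step{1}
Suppose that $9\sqrt\eps\le\ell\le1/4$, $\sigma\le\ell/16$, and $\eps|\phi_1'|\le W$ on $[0,1/2]$, where $W\ge\ell$. Let $J\subset[0,1/2]$ be an interval of length $\ell$.

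Assume that $|\sin\phi_1|\le1/2$ throughout $J$. Then $\phi_1$ stays in an arc of length $\pi/3$, and $x_1$ is monotone with $|x_1'|\ge1/2$. On the first or the last quarter of $J$ we therefore have $|x_1|\ge\ell/8$. There, in either system, $\eps\phi_1'$ has constant sign and modulus at least $\ell/16$. So $\phi_1$ moves by at least $\ell^2/(64\eps)>\pi/3$, a contradiction.

Hence $|\sin\phi_1|>1/2$ somewhere in $J$, and $|\sin\phi_1|\ge1/4$ on a subinterval of length $\eps/(4W)$. Summing over at least $1/(4\ell)$ disjoint intervals gives
\begin{equation}\label{eq:seed}
x_2(1/2)\ge\frac{\eps}{256\,W\ell}.
\end{equation}

\step{2}
In case i), take $\ell=\eps^{1/3}$ and $\sigma\le\ell/2048$. If $|x_1|\le3\ell$ on $[0,1/2]$, then \eqref{eq:seed} with $W=4\ell$ gives $x_2(1/2)\ge\ell/1024$. Otherwise, consider the interval of length $\ell$ that ends when $|x_1|$ first equals $3\ell$. On it, $\eps\phi_1'$ has constant sign and modulus in $[\ell,4\ell]$. By \eqref{eq:sin},
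\[
x_2(1/2)\ge\frac\eps{8\ell}\Big(\frac{\ell^2}\eps-1\Big)\ge\frac\ell{16}.
\]
In both situations $x_2\ge\ell/1024\ge2\sigma$ on $[1/2,1]$. There we have $x_2/2\le\eps\phi_2'\le3x_2/2$, and hence $x_2x_2'\ge\frac23\eps\phi_2'\sin^2\phi_2$. Put $Y(s)=\int_{1/2}^sx_2$. Integration and \eqref{eq:sin} give, for small $\eps$,
\[
x_2(s)^2\ge x_2(1/2)^2-\tfrac23\eps+\tfrac13Y(s)\ge\tfrac13Y(s).
\]
Since $Y'=x_2>0$, it follows that $(\sqrt Y)'\ge1/(2\sqrt3)$. Therefore $x_2(1)\ge\sqrt{Y(1)/3}\ge1/12$.

\step{3}
In case ii), take $\ell=9\sqrt\eps$ and $W=3$. By \eqref{eq:seed}, $x_2(1/2)\ge\sqrt\eps/6912$. This is at least $\max\{2\sigma,5\eps\}$ if $c$ and $\eps_0$ are small.

Let $Z=x_2(1)\le1$. For $q=2^jx_2(1/2)\le Z$ with $j\ge0$, let $J_q$ be the interval in $[1/2,1]$ on which $q\le x_2\le2q$. On $J_q$ we have $q/2\le\eps\phi_1'\le3$, and $\int_{J_q}\sin^2\phi_1\,ds\le q$. By \eqref{eq:sin}, the phase advances there by an amount $\Theta\le6q/\eps+1$, so $\Theta+\pi\le7q/\eps$.

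The traversed phases with $|\sin\phi_1|<q^{1/3}$ have total length at most $q^{1/3}(\Theta+\pi)$. Crossing them takes a time of at most $14q^{1/3}$. The remaining time in $J_q$ is at most $q/q^{2/3}$. Thus $|J_q|\le15q^{1/3}$, and summation over $q$ gives
\[
\frac12\le\frac{15Z^{1/3}}{1-2^{-1/3}}\le73Z^{1/3}.
\]
Hence $Z\ge146^{-3}$.
\end{proof}

\begin{Remark}
The first system is analytic, and the second has spanning frequency sets. Thus both thresholds for \eqref{eq:inner}, and for Corollary~\ref{co:conv} i), are optimal up to constants. With $\sigma=0$, the second system shows that the condition on $\sqrt{a_+}$ cannot be dropped from Theorem~\ref{th:one} ii). Its frequency map is the enlargement by $1/2$ of another Lipschitz map, so exceptional radii do occur in Corollary~\ref{co:conv}.
\end{Remark}

\begin{Remark}
The accuracy in \eqref{eq:inner} is optimal as well. Take $d=1$, $\Omega=\{0\}$, and the field of Theorem~\ref{th:lower} ii) for $K=[-1,1]$. Then $\Se(\Omega^\sigma)=\mathcal S_{\eps/\sigma}(K)$, so for $\sigma\ge\eps$ the left side of \eqref{eq:inner} is at least $c\sqrt{\eps/\sigma}$. This has order $\eps^{1/3}$ when $\sigma$ does. In the spanning case, $\Omega=K$ gives order $\sqrt\eps$ in the same way.
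\end{Remark}

\section{Application in Locomotion with Uncertain Cadence}

As an illustration, let $x$ be the lateral velocity of a body subject to damping and to a zero-mean stroke force:
\[
\dot x=\eps(-x+\cos\phi),\qquad\dot\phi\in[a,b],\qquad x(0)=0,
\]
where $0<a<b$. The interval $[-1,1]$ is invariant, and the Aumann mean predicts $x\equiv0$. The dwell-time average is $y'\in-y+[-\mu,\mu]$. Equation \eqref{eq:balance} gives $\mu=\cos\alpha$, where $\alpha\in(0,\pi/2)$ solves
\[
\tan\alpha-\alpha=\pi a/(b-a).
\]
By Theorem~\ref{th:one}, the reachable set at $s\le L$ is within $O(\eps)$ of $\mu(1-\exp(-s))[-1,1]$. For $b=2a$ we get $\mu\approx0.217$. Uncertainty in the cadence alone can therefore sustain a drift that does not vanish with $\eps$.

\section{Conclusion}

We have shown that dwell-time averaging holds for any number of phases and through arbitrary resonances, at the price of a frequency tolerance whose optimal order is $\eps^{1/3}$, or $\sqrt\eps$ for spanning frequency sets. No tolerance is needed in the settings of Theorems~\ref{th:one} and \ref{th:const}. Three questions are not settled here: i) the best exponent for the one-sided estimate \eqref{eq:outer} alone, ii) the best exponent in Corollary~\ref{co:conv} iii), and iii) the exact order for constant frequency sets that neither contain the origin nor span $\R^d$.

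\end{document}
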